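# When Does Byzantine-Robust Gradient Descent Converge without an Attack?

Claude

*Autonomous unpublished manuscript*

## Abstract

On heterogeneous data, the standard guarantees for gradient descent with a robust aggregator only place the iterates near the optimum. We ask whether the iterates converge at all when all $n$ workers are honest and have $L$-smooth, strongly convex losses. We consider deterministic, memoryless aggregators and non-summable learning rates of at most $1/L$.

In dimension $d\ge3$, we prove that a translation-equivariant, locally bounded aggregator guarantees convergence only if it is a fixed weighted average plus a constant. No continuity is assumed, so the result excludes trimmed mean, the medians, Krum and their combinations with nearest neighbor mixing. For equivariant aggregators that tolerate $f\le n/3$ Byzantine workers with an order-optimal coefficient, the largest condition number at which convergence can be guaranteed is $\Theta(n/f)$. Above it, the iterates can oscillate forever across a constant fraction of the known error ball.

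We then show that giving up equivariance removes the obstruction. For $f\le n/20$, a simple gate turns any robust aggregator into one whose iterates converge in every dimension and for every condition number, even under attack, at learning rates up to $1/(2L)$. The gate preserves order-optimal robustness and needs no bound on heterogeneity.

## 1. Introduction

Byzantine-robust distributed learning replaces the average of the workers' gradients by a robust aggregate (Blanchard et al., 2017; Yin et al., 2018; Karimireddy et al., 2022; Allouah et al., 2023). This replacement has a price even when nobody attacks. Yang et al. (2025) showed that tolerating $f$ out of $n$ workers forces a worst-case squared gradient norm of $\frac{f}{n-f}G^2$, where $G$ bounds the heterogeneity. Chen et al. (2025) extended the analysis to any number of attackers up to $f$.

These results, like the analyses of Gaucher et al. (2026) and Ruan et al. (2026), determine the size of a neighborhood of the optimum. They do not describe the motion inside it. On the hard instance of Yang et al. (2025), small learning rates give convergence to a biased point. One might therefore expect that robust training on a convex problem always settles, at least if the learning rate decays. This leads to our question:

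*Is there a robust aggregator with which gradient descent always converges when all workers are honest and strongly convex?*

The closest earlier result is due to Boudou et al. (2026), who prove that non-affine aggregation cannot preserve monotonicity of the gradient field. This removes the usual route to a convergence proof, but it does not decide the question. Indeed, the aggregator of Section 4 is non-affine and always converges.

Our contributions are as follows.

- In dimension $d\ge3$, we characterize the translation-equivariant, locally bounded aggregators that guarantee convergence. None of them tolerates even one Byzantine worker (Theorem 3.1).
- For every equivariant $(f,\kappa)$-robust aggregator in these dimensions, we construct an oscillating instance with condition number $O\big(\frac nf\ln^2\frac{2\kappa n}{f}\big)$. When $\kappa=O(f/n)$, both the condition number and the amplitude have the optimal order (Theorems 3.2 and 3.3).
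- For $f\le n/20$, we give a non-equivariant aggregator with $\kappa=O(f/n)$ that converges on all smooth, strongly convex instances, with or without attack. Its error depends only on the heterogeneity at the limit point (Theorem 4.1).
- The proof of convergence rests on a structural fact about convex losses. A single potential function approximately follows the losses of every large subset of workers (Theorem 4.2).

## 2. Preliminary

Worker $i\in[n]$ holds a differentiable loss $F_i:\mathbb R^d\to\mathbb R$. For $S\subseteq[n]$, write $F_S=\frac1{|S|}\sum_{i\in S}F_i$, and let $F=F_{[n]}$. An aggregator is a map $\mathbf{Agg}:(\mathbb R^d)^n\to\mathbb R^d$. Without attack, Byzantine-robust gradient descent (ByzGD) is

$$w_{t+1}=w_t-\eta_t\,\mathbf{Agg}\big(\nabla F_1(w_t),\dots,\nabla F_n(w_t)\big).$$

For $x=(x_1,\dots,x_n)$, put
$$\bar x_S=\frac1{|S|}\sum_{i\in S}x_i,\qquad \sigma_S^2=\frac1{|S|}\sum_{i\in S}\|x_i-\bar x_S\|^2 .$$
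We write $\sigma_S(w)$ when $x_i=\nabla F_i(w)$. The heterogeneity is at most $G$ if $\sigma_{[n]}(w)\le G$ for all $w$. Throughout, $1\le f<n/2$ and $\delta=f/n$.

**Definition 2.1** (Allouah et al., 2023). $\mathbf{Agg}$ is *$(f,\kappa)$-robust* if, for all $x$ and all $S$ with $|S|=n-f$,
$$\|\mathbf{Agg}(x)-\bar x_S\|^2\le\kappa\,\sigma_S^2. \tag{1}$$

We use two known consequences. First, $\kappa\ge f/(n-f)$ (Yang et al., 2025, Theorems 3.1 and 3.2), so that
$$\lambda:=\kappa/\delta\ge1 .$$
Second, (1) holds for every $S$ with $|S|\ge n-f$ (Chen et al., 2025, Theorem 2). We call the robustness *order-optimal* if $\lambda=O(1)$.

**Definition 2.2.** $\mathbf{Agg}$ is *translation equivariant* if $\mathbf{Agg}(x_1+h,\dots,x_n+h)=\mathbf{Agg}(x)+h$ for all $x$ and $h$.

Coordinate-wise trimmed mean (TM), coordinate-wise median, geometric median, Krum and multi-Krum are equivariant, provided ties are broken equivariantly. Nearest neighbor mixing preserves the property.

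**Definition 2.3.** A *$(\mu,L)$-instance* is a family of losses in which every $F_i$ is $\mu$-strongly convex and $L$-smooth. Learning rates are *admissible* if $0<\eta_t\le1/L$ and $\sum_t\eta_t=\infty$. The *oscillation* of a run is
$$\operatorname{osc}=\limsup_{s,t\to\infty}\|w_s-w_t\|.$$

With the plain average, every admissible run on a $(\mu,L)$-instance converges.

## 3. Analysis of Equivariant Aggregators

This section gives the results and the idea of the construction. Complete proofs are in Appendix A. All workers are honest throughout the section.

### 3.1. General Impossibility Result

**Theorem 3.1** (Only averages converge). *Let $d\ge3$, and let $\mathbf{Agg}$ be translation equivariant and bounded on bounded sets. The following are equivalent.*

1. *For all $0<\mu\le L$, every $(\mu,L)$-instance and every initial point, there are admissible learning rates with which ByzGD converges.*
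2. *$\mathbf{Agg}(x)=c_0+\sum_ic_ix_i$ for a vector $c_0$ and numbers $c_i\ge0$ with $\sum_{i=1}^nc_i=1$.*

An $(f,\kappa)$-robust aggregator is bounded on bounded sets. It cannot have the second form, because one input could then move the output arbitrarily far. Hence every equivariant robust aggregator fails to converge on some instance, even if the admissible learning rates are chosen with full knowledge of that instance.

### 3.2. Lower Bound on the Oscillation

**Theorem 3.2** (Lower bound). *There are absolute constants $C,c>0$ with the following property. Let $d\ge3$, let $\mathbf{Agg}$ be translation equivariant and $(f,\kappa)$-robust, and let*
$$\frac L\mu\ \ge\ C\,\frac nf\,\ln^2(2\lambda).$$
*Then there are $G>0$, a $(\mu,L)$-instance with heterogeneity at most $G$, and a nonempty open set of initial points from which every admissible run satisfies*
$$\operatorname{osc}\ \ge\ \frac{c}{\sqrt\lambda\,\ln(2\lambda)}\,\sqrt{\frac fn}\;\frac G\mu .$$

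By translating the losses, the open set can be placed around any prescribed point. The same instance works for all admissible learning rates, so decaying them does not remove the oscillation.

### 3.3. Analysis for Trimmed Mean

TM discards the $f$ largest and the $f$ smallest values in each coordinate and averages the rest. An elementary contraction argument gives a matching positive result.

**Theorem 3.3.** *If $L/\mu\le n/(2f)$, then in every dimension all admissible runs of ByzGD with TM on a $(\mu,L)$-instance converge to the same point.*

### 3.4. Conditions for Oscillation

Theorems 3.1 and 3.2 come from one mechanism. A *probe* consists of an input $x$, a set $I\subseteq[n]$, a unit vector $\nu$ and a length $\ell>0$. For $s\in[0,\ell]$, let $x(s)$ be obtained by adding $s\nu$ to each $x_i$ with $i\in I$. Put $b(s)=\mathbf{Agg}(x(s))$, and let $\Pi$ be the orthogonal projection onto $\nu^\perp$. The *total response* and the *transverse response* of the probe are
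$$P=\sup_{s,s'}\|b(s)-b(s')\|,\qquad D=\sup_{s,s'}\|\Pi(b(s)-b(s'))\|.$$

A weighted average always has $D=0$. Any nonzero transverse response can be turned into an oscillation.

**Lemma 3.4.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $d\ge3$, and let an equivariant aggregator have a probe with $0<D\le P<\infty$. If*
$$L/\mu\ge C_1P(P+\ell)/D^2,$$
*then some $(\mu,L)$-instance has a nonempty open set of initial points from which every admissible run satisfies $\operatorname{osc}\ge c_1D/\mu$. At every point, the tuple of gradients of this instance is a translate of some $x(s)$.*

*Proof sketch.* The workers share a common loss up to linear terms, and those in $I$ also have a convex term in $\langle\nu,w\rangle$. By equivariance, the aggregate is the gradient of the common loss plus $b(s)$. A steep valley ties $s$ to the position in a plane orthogonal to $\nu$. In that plane, the aggregator acts as a relay that switches between two opposite pushes.

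Relay oscillators are classical (see Filippov, 1988). The difficulty here is that $b$ is arbitrary during a switch and could trap the iterates. We design a convex function whose gradient flow overshoots, and we switch during the overshoot. There the restoring force exceeds every push that the aggregator can produce in the relevant direction.

### 3.5. More Discussion

**About tightness.** TM is robust with $\kappa=\frac{6f}{n-2f}\big(1+\frac f{n-2f}\big)$ (Allouah et al., 2023), so $\lambda\le36$ when $f\le n/3$. Fix $\lambda\ge36$, and let $f\le n/3$ and $d\ge3$. By Theorems 3.2 and 3.3, the best equivariant $(f,\lambda f/n)$-robust aggregator guarantees convergence up to condition number $\Theta(n/f)$.

For $\eta_t=1/L$, Theorem 4.6 of Yang et al. (2025) gives $\limsup_t F(w_t)-\min F\le\kappa G^2/(2\mu)$. Hence $\operatorname{osc}\le2\sqrt\kappa\,G/\mu$, and the amplitude in Theorem 3.2 has the optimal order when $\lambda=O(1)$.

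**About the dimension.** The $j$-th coordinate of the TM field increases in the $j$-th variable with slope at least $\mu$. For $d=2$, the continuous-time dynamics therefore contracts area and has no closed orbit, by Bendixson's criterion. This explains why the construction uses a third dimension.

## 4. Convergence with a Gated Aggregator

Let $\mathbf{Agg}$ be any $(f,\kappa)$-robust aggregator, and set $\theta=500\sqrt\kappa$.

> **Algorithm 1: Gated aggregator $\mathbf{Gate}(x)$**
>
> 1. Compute $v=\mathbf{Agg}(x)$.
> 2. Let $N$ index the $n-f$ inputs closest to $v$, and put $s^2=\frac1{n-f}\sum_{i\in N}\|x_i-v\|^2$.
> 3. Return $v$ if $\|v\|>\theta s$, and return $0$ otherwise.

Dead zones and stopping rules based on a known error bound are well established (Peterson & Narendra, 1982; Stonyakin et al., 2023). Here no such bound is available. The quantity $s$ ignores $f$ workers, who may be honest and may change at every step. An open gate therefore need not give a descent direction for $F$.

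In the next theorem, an adversary may replace up to $f$ messages in each iteration, and may choose different workers each time. A permanently Byzantine worker can be assigned the dummy loss $\frac L2\|w-w_0\|^2$. Write
$$F_i^*=\inf F_i,\qquad \Delta=\frac1n\sum_i\big(F_i(w_0)-F_i^*\big),\qquad \Gamma=1+1/\theta .$$

**Theorem 4.1** (Convergence). *Let $f\le n/20$ and $d\ge1$. Then $\mathbf{Gate}$ is $(f,\kappa')$-robust with $\kappa'=(1+500\sqrt{1+\kappa})^2\kappa$. Suppose that every $F_i$ is convex, $L$-smooth and bounded below, and that $0<\eta_t\le1/(2L)$. Let $u_t$ be the output of $\mathbf{Gate}$ in iteration $t$ of ByzGD.*

*(a) Under every attack, $\sum_t\eta_t\|u_t\|^2\le20\Delta$.*

*(b) Suppose also that $F_i-F_i^*\le\|\nabla F_i\|^2/(2\mu)$ for every $i$, as holds for a $(\mu,L)$-instance. Under every attack,*
$$\sum_t\|w_{t+1}-w_t\|\le30\Gamma\sqrt{\Delta/\mu},$$
*so $w_t$ has a limit $w_\infty$. If $\sum_t\eta_t=\infty$, then*
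$$\|\nabla F_H(w_\infty)\|^2\le\kappa'\sigma_H^2(w_\infty)$$
*for every set $H$ of at least $n-f$ workers whose messages are never replaced.*

*(c) Under the assumptions of (b), with no attack and $\eta_t=\eta$,*
$$\|w_t-w_\infty\|^2\le\frac{900\Gamma^2\Delta}{\mu}\Big(1-\frac{\eta\mu}{10\Gamma^2}\Big)^t .$$

With TM as the base aggregator, $\kappa'=O(f/n)$. Without attack and with heterogeneity at most $G$, part (b) gives $\|\nabla F(w_\infty)\|^2=O(f/n)\,G^2$. This matches the order of the lower bound of Yang et al. (2025). The method needs to know neither $G$ nor $\mu$.

The main tool is the following potential function.

**Theorem 4.2** (Common potential). *Let $F_1,\dots,F_n$ be convex, differentiable and bounded below, and let $0\le m<n$. There is a function $\Phi$ such that, for all $w,w'$ and every $S$ with $|S|=n-m$,*
$$0\le\Phi(w)\le\frac1n\sum_{i\in S}\big(F_i(w)-F_i^*\big), \tag{2}$$
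$$\Phi(w')-\Phi(w)\le\frac1n\sum_{i\in S}\big(F_i(w')-F_i(w)\big)+\frac{5m}n\max_{i\in S}\|\nabla F_i(w)\|\,\|w'-w\|. \tag{3}$$

The function $\Phi$ does not depend on $S$, and the workers outside $S$ do not appear on the right-hand sides. To construct it, we split each loss into layers according to slope and trim the workers separately in each layer.

Two examples show that restrictions of the kind made in Theorem 4.1 are necessary for every robust aggregator. Both use the fact that, by (1), any $n-f$ equal inputs determine the output.

**Convexity is needed.** Let $g$ be smooth and 1-periodic, supported in $(0,1/n)$ modulo 1, with integral 1 over a period. Put $F_i'(w)=g(w-i/n)-1$. These losses are smooth and bounded, with bounded heterogeneity. At each point at least $n-1$ derivatives equal $-1$, so $w_t\to\infty$ without attack whenever $\sum_t\eta_t=\infty$.

**Under attack, $1/20$ cannot be replaced by $1/4$.** Let $n=4f$. Give half of the workers the loss $\frac12(w-1)^2$ and the others $\frac12(w+1)^2$. By replacing $f$ messages, the adversary can make $n-f$ inputs equal to the gradient of either group. Alternating long phases then prevents convergence.

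## 5. Conclusion

In dimension at least three, a deterministic, memoryless aggregator cannot combine Byzantine robustness, translation equivariance and guaranteed convergence on honest strongly convex workers. For order-optimal aggregators, the conflict begins at condition number $\Theta(n/f)$. When $f\le n/20$, dropping equivariance restores convergence and keeps the optimal order of the error.

These are worst-case results, and the constants are not optimized. We do not treat randomized aggregators or aggregators with memory. We also leave open the best range of $f/n$ in Theorem 4.1.

## A. Proof Details

### A.1. A Planar Oscillator

Let $\operatorname{clip}(t)=\max\{-1,\min\{1,t\}\}$. For $p=(\xi,\zeta)\in\mathbb R^2$, write $z=\xi+\zeta$ and define
$$\phi(p)=\tfrac32\zeta^2+(|z|-3)_+^2,\qquad a=(1,3),\qquad Y(p)=\langle a,p\rangle-4.9\operatorname{clip}(z/3),$$
$$K=\{k:\|k\|\le7,\ |\langle a,k\rangle|\le10\},\qquad B=\{p:|z|\le0.2,\ |\zeta-1|\le0.2\}.$$
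The function $\phi$ is convex, even and 6-smooth. The function $Y$ is odd, and $\pm a\in K$.

Call $(p_t)$ an *$\varepsilon$-orbit* if
$$p_{t+1}=p_t+\eta_t\big(k_t-\nabla\phi(p_t)+r_t\big), \tag{4}$$
where $0<\eta_t\le\varepsilon$, $\sum_t\eta_t=\infty$, $k_t\in K$, $\|r_t\|\le\varepsilon(1+\|p_t\|)$, and
$$k_t=\pm a\quad\text{whenever }\|p_t\|\le10\text{ and }\pm Y(p_t)\ge\varepsilon. \tag{5}$$

**Lemma A.1.** *There is $\varepsilon\in(0,0.01]$ such that every $\varepsilon$-orbit starting in $B$ visits both $B$ and $-B$ infinitely often.*

*Proof.* First consider a Lipschitz curve with $p(0)\in B$ and $\dot p=k-\nabla\phi(p)$. Assume that, almost everywhere, $k\in K$, and $k=\pm a$ when $\|p\|<10$ and $\pm Y(p)>0$. We show that the curve enters the interior of $-B$ before time 9.

Put $\omega=2\operatorname{sign}(z)(|z|-3)_+$. When $k=\pm a$, the equations are
$$\dot\zeta=\pm3-3\zeta-\omega,\qquad \dot z=\dot\zeta\pm1-\omega .$$
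Also, $Y=2\zeta-\frac{19}{30}z$ for $|z|\le3$, and $Y=z+2\zeta-4.9$ for $z\ge3$. In each stage below, time is measured from the start of that stage. The bounds obtained show that $\|p\|<10$ throughout.

*Stage 1.* Initially $Y>0$. While $Y>0$ and $|z|\le3$, we have $|\zeta-1|\le0.2e^{-3t}$ and $|z-t|\le0.4$. If $z\le2$, then $Y\ge1.6-\frac{19}{15}>0$. If $2\le z\le3$, then $t\ge1.6$, so $|\zeta-1|<0.01$ and $Y>0.08$. Thus the curve reaches $z=3$ by time 3.4, with $|\zeta-1|<0.01$.

*Stage 2.* For $z>3$, the Hessian of $\phi$ has eigenvectors $(-2,1)$ and $(1,2)$, with eigenvalues 1 and 6. Its gradient equals $a$ at $p^*=(17/6,2/3)$. Write $p=p^*+\alpha(-2,1)-\beta(1,2)$. For $z\ge3$,
$$z=\tfrac72-\alpha-3\beta,\qquad \zeta=\tfrac23+\alpha-2\beta,$$
$$Y=\alpha-7\beta-\tfrac1{15},\qquad \langle a,\nabla\phi\rangle=10+\alpha-42\beta .$$

At entry, $0.39<\alpha<0.41$ and $0<\beta<0.1\alpha$. While $Y>0$, the coefficients $\alpha$ and $\beta$ decay as $e^{-t}$ and $e^{-6t}$, so $z$ increases. Hence $Y$ has a first zero.

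At that zero, $\frac1{15}\le\alpha\le\frac29$. It follows that $t<2$, $e^{-t}<0.6$ and $\beta<0.01\alpha$. Consequently $3<z<3.5$, $\frac23<\zeta<1$ and $\langle a,\nabla\phi\rangle>10$. Near this point,
$$\dot Y=\langle a,k\rangle-\langle a,\nabla\phi\rangle<0\qquad\text{for every }k\in K .$$
The curve therefore passes immediately into $\{Y<0\}$.

*Stage 3.* Now $k=-a$. While $z\ge3$ and $\zeta\ge0$, we have $\dot\zeta\le-3$ and $\dot z\le\dot\zeta-1$. Thus $Y$ decreases and $z$ reaches 3 within time $1/8$. Meanwhile $\zeta$ drops by at most $1/2$, so it stays in $(0,1)$.

*Stage 4.* While $0\le z\le3$ and $Y<0$, we have $\dot\zeta=-3(1+\zeta)$ and $\dot z=\dot\zeta-1$. If $\zeta\ge0$, then $\dot Y=\frac{41}{30}\dot\zeta+\frac{19}{30}<0$. If $\zeta<0$, then $Y<0$ directly. So $Y$ stays negative until $z=0$.

Since $\zeta$ drops by less than 2, this takes a time between 1 and 3. At the end, $|\zeta+1|\le2e^{-3}<0.1$. The curve is then in the interior of $-B$, and the total time is less than 9.

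*Passage to discrete orbits.* Suppose that, for a sequence $\varepsilon_j\to0$, there are $\varepsilon_j$-orbits that start in $B$ and never visit $-B$. Interpolate each one linearly, giving step $t$ the duration $\eta_t$. By Grönwall's inequality, the interpolants are uniformly bounded and uniformly Lipschitz on $[0,9]$.

Along a subsequence they converge uniformly, and the piecewise constant controls $k_t$ converge weakly in $L^2$. The limits satisfy $\dot p=k-\nabla\phi(p)$. We have $k\in K$ almost everywhere because $K$ is closed and convex. By (5) and uniform convergence, $k=\pm a$ almost everywhere on the set where $\|p\|<10$ and $\pm Y(p)>0$.

The limit curve therefore enters the interior of $-B$. For large $j$ some iterate does too, which is a contradiction. So for some $\varepsilon\le0.01$, every $\varepsilon$-orbit from $B$ visits $-B$. The definition of an orbit is invariant under $p\mapsto-p$ and under discarding initial terms, and the lemma follows. ∎

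### A.2. Proof of Lemma 3.4

Fix $\varepsilon$ from Lemma A.1. Fix a smooth function $y:\mathbb R^2\to[-2,2]$, supported in the ball of radius 11, that equals $\pm2$ on the disjoint compact sets $\{\|p\|\le10,\ \pm Y\ge\varepsilon\}$. Let $C_0\ge1$ bound $\|\nabla y\|$ and $\|\nabla^2y\|$. Both $\varepsilon$ and $C_0$ are absolute constants.

*Normalization.* Choose $s_-<s_+$ with
$$D\le(1+\varepsilon/28)\,\|\Pi(b(s_+)-b(s_-))\|.$$
By translating all inputs, assume $b(s_-)=-b(s_+)$. Then $\|b(s)\|\le P$ for all $s$.

Two rescalings are available, for any $c>0$.

- Losses $\tilde F_i$ for the aggregator $\mathbf{Agg}(c\,\cdot)/c$ correspond to losses $c^2\tilde F_i(\cdot/c)$ for $\mathbf{Agg}$. The constants $\mu,L$ are unchanged, and the iterates are multiplied by $c$.
- Replacing $F_i$ by $F_i(c\,\cdot)/c$ multiplies $\mu,L$ by $c$ and divides the iterates and learning rates by $c$. The gradient values are unchanged.

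The claim is invariant under both. We may thus assume $\|\Pi b(s_+)\|=\sqrt{10}$, so that $6<D<7$, and construct an instance with $\mu=\varepsilon/2$.

Since $d\ge3$, there are orthonormal coordinates $w=(p,q,\tilde w)\in\mathbb R^2\times\mathbb R\times\mathbb R^{d-3}$ with $q=\langle\nu,w\rangle$ and $-\Pi b(s_+)=(a,0,0)$. Let $k(s)$ be the $p$-component of $-b(s)$. Then $k(s_\pm)=\pm a$, and every $k(s)$ is within $2\sqrt{10}(1+\varepsilon/28)$ of both $a$ and $-a$. Hence $\|k(s)\|\le7$ and $|\langle a,k(s)\rangle|\le10(1+\varepsilon/14)$, which gives
$$\operatorname{dist}(k(s),K)\le\varepsilon/2. \tag{6}$$

*The losses.* Put $R=P+1$ and $\vartheta=\varepsilon/(200C_0R)$. Define convex functions $h,\psi$ on $\mathbb R$ by
$$h'(e)=R\operatorname{clip}(e/\vartheta),\qquad \psi'(q)=\tfrac{s_++s_-}2+\tfrac{s_+-s_-}2\operatorname{clip}(q/\vartheta).$$
Set
$$F_0(w)=\phi(p)+\tfrac\varepsilon2\|w\|^2+h\big(q-\vartheta y(p)\big),$$
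$$F_i(w)=F_0(w)+\langle x_i,w\rangle+\mathbf 1_{i\in I}\,\psi(q).$$

Let $e=q-\vartheta y(p)$. The last term of $F_0$ has a Lipschitz gradient, and its Hessian is $h''\nabla e\nabla e^\top-\vartheta h'\nabla^2y$ almost everywhere. Its eigenvalues lie in $[-\varepsilon/2,\ 2R/\vartheta+\varepsilon/2]$. So every $F_i$ is $\varepsilon/2$-strongly convex and $L_0$-smooth, where
$$L_0=8+(2R+\ell)/\vartheta=O\big(P(P+\ell)/D^2\big).$$
For a suitable $C_1$ we have $L\ge L_0$. Admissible learning rates then satisfy $\eta_t\le\vartheta/R\le\varepsilon$.

The tuple of gradients is $x(\psi'(q))$ translated by $\nabla F_0(w)$. By equivariance, the aggregate is exactly
$$\nabla F_0(w)+b(\psi'(q)).$$

*The dynamics.* Start in the open set where $p\in\operatorname{int}B$ and $|e|<\vartheta$. Let $k_t$ be the projection of $k(\psi'(q_t))$ onto $K$. Then $p_t$ satisfies (4) with
$$r_t=-\varepsilon p_t+\vartheta h'(e_t)\nabla y(p_t)+k(\psi'(q_t))-k_t .$$
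By (6), $\|r_t\|\le\varepsilon(1+\|p_t\|)$. In particular, $\|p_{t+1}-p_t\|\le8\eta_t(1+\|p_t\|)$.

If $\|p_t\|>20$, then $y$ vanishes at both $p_t$ and $p_{t+1}$. In all cases, therefore, $|y(p_{t+1})-y(p_t)|\le168C_0\eta_t$.

We claim that $|e_t|\le\vartheta$ for all $t$. If this holds at time $t$, then $|q_t|\le3\vartheta$ and
$$\begin{aligned}|e_{t+1}|&\le\Big(1-\frac{\eta_tR}\vartheta\Big)|e_t|+\eta_t\big(P+3\varepsilon\vartheta+168C_0\vartheta\big)\\&\le\vartheta-\eta_tR+\eta_t(P+1)=\vartheta .\end{aligned}$$

Consequently $y(p_t)=\pm2$ implies $\pm q_t\ge\vartheta$, and then $k_t=\pm a$. This verifies (5). By Lemma A.1, $p_t$ visits $B$ and $-B$ infinitely often. These sets are at distance at least 1.6, so
$$\operatorname{osc}\ge1.6\ge\frac\varepsilon{10}\cdot\frac D\mu .\qquad∎$$

### A.3. Proof of Theorem 3.1

Under condition 2, ByzGD is gradient descent on the $\mu$-strongly convex, $L$-smooth function $\sum_ic_iF_i+\langle c_0,\cdot\rangle$. Hence it converges.

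Assume condition 1. Every probe has $P<\infty$, so Lemma 3.4 forces $D=0$. Let $E_{j,h}(x)$ be the change in the output when $h\ne0$ is added to $x_j$. Taking $I=\{j\}$ shows that $E_{j,h}(x)$ is a multiple of $h$.

Let $h,h'$ be linearly independent, and add $h$ to $x_j$ and $h'$ to $x_k$, where $j=k$ is allowed. The mixed second difference of $\mathbf{Agg}$ is a multiple of both $h$ and $h'$, so it vanishes. Thus $E_{j,h}(x)$ is unchanged when $h'$ is added to any input. Every vector is a sum of two vectors that are each independent of $h$. It follows that $E_{j,h}$ does not depend on $x$.

Write $E_{j,h}=c_j(h)h$. This map is additive in $h$, so $c_j(h)=c_j(h+h')=c_j(h')$ for independent $h,h'$. Hence $c_j$ is constant, and $\mathbf{Agg}(x)=\mathbf{Agg}(0)+\sum_jc_jx_j$. Equivariance gives $\sum_jc_j=1$.

Finally, suppose $c_j<0$. Take $F_j=\frac L2\|w\|^2$, and $F_i=\frac12\|w\|^2$ for $i\ne j$. The aggregate is $(1+c_j(L-1))w+\mathbf{Agg}(0)$. For large $L$ the coefficient of $w$ is negative, and every admissible run that does not start at the fixed point diverges. This contradicts condition 1. ∎

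### A.4. Proof of Theorem 3.2

*Step 1: a small group with bounded but nonzero influence.* Fix a unit vector $u$, and put $m=\min\{n,\lceil4\lambda\rceil f\}$. Then $m/n\le5\kappa$.

When all inputs are zero, the output is zero. When the first $m$ inputs equal $u$ and the others are zero, the $u$-component of the output is at least $m/(2n)$. For $m=n$ this is immediate from (1). For $m<n$, it follows from (1) with $S=[n]$, because $\sqrt{\kappa m/n}\le m/(2n)$.

Pass between these two inputs by changing at most $2m/f$ blocks in turn, each with at most $f$ workers. Some block $I$ moves the output by at least $\delta/4$. Freeze the other inputs at their values at that moment, and let $T(y)$ be the output when all inputs in $I$ equal $y$.

The frozen inputs have variance at most $m/(n-f)\le10\kappa$. Applying (1) to them gives
$$\|T(u)-T(0)\|\ge\delta/4,\qquad \|T(y)-T(y')\|\le7\kappa\quad\text{for all }y,y'. \tag{7}$$

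*Step 2: choosing a scale.* Put $\rho=1/\ln(56\lambda)<1/4$, and define
$$g(y,y')=\max\Big\{1,\ \|y-y'\|,\ \tfrac12\|y\|,\ \tfrac12\|y'\|\Big\},\qquad M=\sup_{y,y'}\frac{\|T(y)-T(y')\|}{g(y,y')^{1-\rho}} .$$
By (7), $\delta/4\le M<\infty$. Choose $y_0,y_1$ such that, with $\bar r=g(y_0,y_1)$ and $W=M\bar r^{1-\rho}$,
$$\|T(y_1)-T(y_0)\|\ge(1-\rho/4)W .$$
Then $\frac\delta8\bar r^{1/2}\le W/2\le7\kappa$, so $\bar r\le(56\lambda)^2$ and $\bar r^\rho\le e^2<8$. Therefore
$$W\ge\delta\bar r/32. \tag{8}$$

*Step 3: finding a transverse response.* Let $r=\|y_1-y_0\|$. Choose $y_2$ with $y_2-y_0\perp y_1-y_0$ and $\|y_2-y_1\|=2r$. All points of the resulting triangle have norm at most $4\bar r$. Any two of them have $g\le2\bar r$, so their images under $T$ differ by at most
$$2^{1-\rho}W\le(2-\rho)W .$$

Let $h_0=y_1-y_0$, $h_1=y_2-y_1$ and $h_2=y_0-y_2$. Each side of the triangle defines a probe. Let $D$ be the largest of their three transverse responses. The increment of $T$ along side $j$ has the form $v_j=t_jh_j+\pi_j$, with $\pi_j\perp h_j$ and $\|\pi_j\|\le D$.

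Since $\sum_jv_j=\sum_jh_j=0$,
$$(t_0-t_1)h_0+(t_2-t_1)h_2=-(\pi_0+\pi_1+\pi_2).$$
As $h_0\perp h_2$, we obtain $|t_0-t_1|r\le3D$. Hence
$$(2-\rho)W\ge\|v_1\|\ge2|t_1|r\ge2\|v_0\|-8D\ge(2-\rho/2)W-8D .$$
This gives $D\ge\rho W/16$.

*Step 4: applying Lemma 3.4.* The side that attains $D$ has $P\le2W$. By (8), its length satisfies $\ell\le2\bar r\le64W/\delta$. Thus
$$\frac{P(P+\ell)}{D^2}=O\Big(\frac1{\rho^2\delta}\Big)=O\Big(\frac nf\ln^2(2\lambda)\Big).$$

Along this probe the variance of the inputs is at most $5\kappa+16\delta\bar r^2\le G^2$, where $G=\sqrt{21\kappa}\,\bar r$. The instance of Lemma 3.4 therefore has heterogeneity at most $G$, and
$$\operatorname{osc}\ge\frac{c_1D}\mu\ge\frac{c_1\rho\delta\bar r}{512\mu}=\frac{c_1}{512\sqrt{21}}\cdot\frac\rho{\sqrt\lambda}\cdot\frac{\sqrt\delta\,G}\mu .$$
Since $1/\rho\le6\ln(2\lambda)$, the theorem follows. ∎

### A.5. Proof of Theorem 3.3

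Sorting does not increase Euclidean distance. Applying the Cauchy–Schwarz inequality in each coordinate gives
$$\|\mathrm{TM}(x)-\mathrm{TM}(x')\|^2\le\frac1{n-2f}\sum_i\|x_i-x_i'\|^2 .$$

Put $Q=L/\mu$ and $\bar\eta=2/(L+\mu)$. Each map $w\mapsto w-\bar\eta\nabla F_i(w)$ is $\frac{Q-1}{Q+1}$-Lipschitz. The ByzGD update with learning rate $\bar\eta$ is the trimmed mean of these maps. Its Lipschitz constant is therefore at most
$$\varrho=\frac{Q-1}{Q+1}\,(1-2\delta)^{-1/2}.$$

If $Q=1$, then $\varrho=0$. Otherwise $\big(\frac{Q-1}{Q+1}\big)^2<1-\frac1Q\le1-2\delta$, so $\varrho<1$. Let $w^\circ$ be the fixed point. An update with $\eta_t\le1/L\le\bar\eta$ is a convex combination of this contraction and the identity. It multiplies the distance to $w^\circ$ by at most $1-(1-\varrho)\eta_t/\bar\eta$, and the product of these factors tends to zero. ∎

### A.6. Proof of Theorem 4.2

For $\tau>0$, consider the Pasch–Hausdorff envelope (Rockafellar & Wets, 1998, Chapter 9)
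$$F_i^\tau(w)=\min_y\big\{F_i(y)+\tau\|w-y\|\big\}.$$
It is convex and $\tau$-Lipschitz in $w$. It is nondecreasing in $\tau$ and tends to $F_i^*$ as $\tau\to0$. By convexity of $F_i$, it equals $F_i(w)$ whenever $\tau\ge\|\nabla F_i(w)\|$.

Define the layers $\psi_i^\tau=F_i^{2\tau}-F_i^\tau\ge0$. Frullani's integral gives
$$\int_0^\infty\psi_i^\tau(w)\,\frac{d\tau}\tau=(\ln2)\big(F_i(w)-F_i^*\big). \tag{9}$$

*Each layer is $\sqrt3\,\tau$-Lipschitz.* Both envelopes are Lipschitz, so it suffices to bound the gradient of $\psi_i^\tau$ at points $w$ where both are differentiable. Let $y$ attain the minimum in $F_i^\tau(w)$.

If $y=w$, then $\psi_i^\tau(w)=0$. This is a minimum, so the gradient vanishes.

Otherwise put $u=(w-y)/\|w-y\|$. The function $F_i(y)+\tau\|\cdot-y\|$ touches $F_i^\tau$ from above at $w$, so $\nabla F_i^\tau(w)=\tau u$. By convexity,
$$\langle\nabla F_i^{2\tau}(w),w-y\rangle\ge F_i^{2\tau}(w)-F_i^{2\tau}(y)\ge F_i^\tau(w)-F_i(y)=\tau\|w-y\|.$$
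Hence $\|\nabla F_i^{2\tau}(w)-\tau u\|^2\le4\tau^2-2\tau^2+\tau^2=3\tau^2$.

*The potential.* Define
$$\Phi(w)=\frac1{n\ln2}\int_0^\infty\ \min_{|J|=n-m}\ \sum_{i\in J}\psi_i^\tau(w)\ \frac{d\tau}\tau .$$
Choosing $J=S$ and using (9) proves (2).

For (3), put $\tau_0=\max_{i\in S}\|\nabla F_i(w)\|$, and let $J_\tau$ attain the minimum at $w$. For $\tau\ge\tau_0$ we can take $J_\tau=S$, because all layers indexed by $S$ vanish at $w$. For $\tau<\tau_0$, the sets $J_\tau$ and $S$ differ in at most $2m$ indices.

Use $J_\tau$ as a candidate at $w'$. The minimum then increases by at most
$$\sum_{i\in S}\big(\psi_i^\tau(w')-\psi_i^\tau(w)\big)+2\sqrt3\,m\tau\,\|w'-w\|\,\mathbf 1_{\tau<\tau_0}.$$
Integrating, and using (9) and $2\sqrt3/\ln2<5$, proves (3). ∎

### A.7. Proof of Theorem 4.1

*Robustness.* For any $S$ with $|S|=n-f$, the choice of $N$ gives
$$s^2\le\sigma_S^2+\|v-\bar x_S\|^2\le(1+\kappa)\sigma_S^2 .$$
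Also $\|\mathbf{Gate}(x)-v\|\le\theta s$. The triangle inequality now gives the stated $\kappa'$.

*Part (a).* Let $\Phi$ be the potential of Theorem 4.2 with $m=2f+\lfloor f/4\rfloor$, so that $m/n\le9\delta/4\le9/80$. Write $\Phi_t=\Phi(w_t)$. By (2), $\Phi_0\le\Delta$.

Consider an iteration in which the gate is open, and put $\gamma=\|v\|>\theta s$. At most $f/4$ indices in $N$ have $\|x_i-v\|>2s/\sqrt\delta$, and at most $f$ messages were replaced. So there is $S\subseteq N$ with $|S|=n-m$ such that
$$x_i=\nabla F_i(w_t)\quad\text{and}\quad\|x_i\|\le\gamma+2s/\sqrt\delta\qquad\text{for all }i\in S .$$

By (1), $\|\bar x_N-v\|\le\sqrt\kappa\,s$. Since $|N\setminus S|\le5f/4$ and $\delta\le\kappa$, the Cauchy–Schwarz inequality gives
$$\frac1n\Big\|\sum_{i\in S}(x_i-v)\Big\|\le\sqrt\kappa\,s+\sqrt{5\delta/4}\,s\le2.5\sqrt\kappa\,s .$$

For $i\in S$, smoothness and $\eta_t\le1/(2L)$ give
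$$F_i(w_{t+1})-F_i(w_t)\le-\tfrac34\eta_t\gamma^2-\eta_t\langle x_i-v,v\rangle .$$

Substituting into (3),
$$\begin{aligned}\Phi_{t+1}-\Phi_t&\le\eta_t\gamma\Big(-\tfrac34\cdot\tfrac{71}{80}\gamma+2.5\sqrt\kappa\,s+\tfrac9{16}\gamma+22.5\sqrt\kappa\,s\Big)\\&\le\eta_t\gamma\Big(-\tfrac\gamma{10}+25\sqrt\kappa\,s\Big).\end{aligned}$$

Since $25\sqrt\kappa\,s<\gamma/20$, we conclude that
$$\Phi_{t+1}\le\Phi_t-\frac{\eta_t}{20}\|u_t\|^2 . \tag{10}$$
This also holds when the gate is closed. Summing over $t$ proves (a).

*Part (b).* We use the Łojasiewicz length argument (see Attouch et al., 2013). When the gate is open, (2) and the assumption on the losses give
$$\Phi_t\le\frac1{2\mu n}\sum_{i\in S}\|x_i\|^2\le\frac{(\gamma+s)^2}{2\mu}\le\frac{\Gamma^2\gamma^2}{2\mu}. \tag{11}$$
In this case $\Phi_t>0$ by (10). Combining (10) and (11),
$$\|w_{t+1}-w_t\|\le\frac{20(\Phi_t-\Phi_{t+1})}\gamma\le\frac{20\Gamma(\Phi_t-\Phi_{t+1})}{\sqrt{2\mu\Phi_t}}\le\frac{30\Gamma}{\sqrt\mu}\Big(\sqrt{\Phi_t}-\sqrt{\Phi_{t+1}}\Big).$$
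The inequality between the outer terms also holds when the gate is closed. Summing gives the length bound, the existence of $w_\infty$, and
$$\|w_t-w_\infty\|\le30\Gamma\sqrt{\Phi_t/\mu}. \tag{12}$$

If $\sum_t\eta_t=\infty$, then by (a) we have $u_t\to0$ along a subsequence. Robustness of $\mathbf{Gate}$ gives $\|u_t-\nabla F_H(w_t)\|^2\le\kappa'\sigma_H^2(w_t)$ for all $t$. Taking the limit along that subsequence completes (b).

*Part (c).* Without attack, a closed gate leaves the iterate and all messages unchanged. If the gate has closed before time $t$, then $w_t=w_\infty$. Otherwise (10) and (11) apply at every earlier step and give
$$\Phi_t\le\Big(1-\frac{\eta\mu}{10\Gamma^2}\Big)^t\Delta .$$
Substituting into (12) proves (c). ∎
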